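# Counting the Edges of a Weighted Undirected Graph with CUT Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many CUT queries are needed to estimate the *number* of edges of an unknown graph with non-negative weights. Without weights, a constant factor estimate takes $O(1)$ queries. With weights, the number of edges at any one vertex can be estimated in $O(\log\log n)$ queries. We show that the total is exponentially harder, and we determine its complexity at every accuracy: for $1/n\le\varepsilon\le 1/2$, a $(1\pm\varepsilon)$-estimate takes
$$\Theta\left(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\right)$$
randomized queries. For constant $\varepsilon$, earlier work placed the answer between $\Omega(\log\log\log n)$ and $\tilde O(\log^5 n)$. The lower bound holds even though every query returns an exact real number.

**Keywords:** Query Algorithms, Edge Estimation, Weighted Graphs, Lower Bounds.

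## 1. Introduction

Suppose $G=(V,E,w)$ is an undirected graph on $n$ known vertices, whose edges and their weights $w(e)>0$ are hidden. A CUT query names a set $S\subseteq V$ and receives the total weight of the edges leaving $S$. How many queries does it take to find out roughly how many edges $G$ has?

For unweighted graphs the question is uninteresting. A random cut contains $m/2$ of the $m$ edges in expectation, with variance $m/4$, so averaging $O(\varepsilon^{-2})$ cuts gives a $(1\pm\varepsilon)$-estimate. With weights, one heavy edge can hide many light ones. Chakrabarty and Liao (2023) meet this obstacle twice in their spanning forest algorithm. They need vertex degrees, which they estimate following Stockmeyer (1983). They also need the sizes of the subgraphs that they reconstruct, which they guess by doubling. They close by asking for the complexity of estimating one degree.

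We ask instead about the size of the graph. One might expect the two problems to behave alike, since each asks for the support size of a non-negative vector. That can be estimated with $O(\log\log n+\varepsilon^{-2})$ queries if arbitrary subsets of coordinates can be summed (Falahatgar et al., 2016). CUT queries can sum any subset of the pairs at one vertex, but only very structured subsets of all pairs. Our main result gives the exact price of this restriction.

**Theorem 1** *Let $n$ be sufficiently large and $1/n\le\varepsilon\le1/2$. The number of* CUT *queries necessary and sufficient to output, with probability at least $2/3$, a $(1\pm\varepsilon)$-estimate of the number of edges of an unknown $n$-vertex graph with non-negative weights is*
$$\Theta\left(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\right).$$

Thus the complexity is $\Theta(\log n)$ for constant $\varepsilon$ and $\Theta(\varepsilon^{-2})$ for $\varepsilon=n^{-\Omega(1)}$. In between, the dependences on $n$ and $\varepsilon$ multiply, whereas for one degree they add. We count only queries and make no claim about running time.

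The lower bound in Theorem 1 uses weights of very different magnitudes. The exponential gap between one degree and the total does not depend on this.

**Theorem 2** *Even if all edge weights lie in $[1,n]$, outputting a $(1\pm\frac12)$-estimate of the number of edges with probability at least $2/3$ requires $\Omega(\log n/\log\log n)$* CUT *queries.*

### 1.1. Technical Overview

Think of a bipartite graph whose sides are called rows and columns. A complete bipartite subgraph with a given number of edges can have $\Theta(\log n)$ essentially different *shapes*, from a star centered at a row to a star centered at a column. Sampling rows and columns at a fixed pair of rates detects only some shapes. Both bounds come from understanding how many shapes can be handled together.

**The algorithm.** Let $K\approx\varepsilon^{-2}$ and $B=K^{1/4}$. We group the rows by degree in powers of $B$, and spend $O(K)$ queries on each of the $O(\log n/\log B)$ groups. There are two kinds of edges.

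1. If the product of the degrees of its endpoints is well below $m$, an edge can be counted by sampling subgraphs with about $B$ edges. We hash each sample down to $\mathrm{poly}(B)$ supervertices, so that weighted graph reconstruction costs $O(1)$ queries per edge.
2. The remaining edges are too correlated for this. For them we sample a *pool* of vertices with probability proportional to degree. We can afford about $K^{3/4}$ such vertices, too few for the usual estimator. We therefore add the estimate from the row pool to the one from the column pool, and subtract the estimate from the edges between the pools. The first order errors cancel, and what remains is small precisely when the product of the degrees is large.

**The lower bound.** We first show that, for random weights on well separated scales, a query reveals essentially one thing: the heaviest edge that survives Gaussian elimination against the earlier queries. We then hide about $\varepsilon^{-2}$ light bicliques of random shapes under a heavy random matching. To see a biclique, the algorithm must form a linear combination of its cuts that vanishes on the matching. The pairs exposed by such combinations have low density, by a leave-one-out argument, and they have a low rank description. Lemma 14 shows that a set with both properties meets bicliques of only a few shapes.

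### 1.2. Related Works

Work on CUT queries has centered on reconstruction (cf. Bshouty and Mazzawi (2011)), minimum cuts (Rubinstein et al., 2018; Apers et al., 2022) and spanning forests. Liao and Chakrabarty (2024) find a spanning forest of a weighted graph in $O(n)$ queries by avoiding degree estimation. We know of no earlier study of edge counting in the weighted model.

The best previous upper bounds that we know come from the weaker bipartite independent set oracle of Beame et al. (2020), which only reports whether two sets are joined by an edge. Bhattacharya et al. (2022) use $O(\varepsilon^{-2}\log^{11}n)$ such queries, and Addanki et al. (2022) use $\tilde O(\varepsilon^{-5}\log^5n)$. The latter sample vertices proportionally to degree by subsampling and hashing. Our pools follow that idea, in the style of precision sampling (Andoni et al., 2011). Our degree proxies are minimum-label estimators as in Cohen (1997), and the cancellation between the pools is an instance of the decomposition of Hoeffding (1948).

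The best previous lower bound follows by applying Chakraborty et al. (2023) to a star. They show that support estimation needs $\Omega(\log\log\log n+\varepsilon^{-2}/\log(1/\varepsilon))$ queries even with exact subset sums, and they also use random weights of rapidly decreasing size. Dell et al. (2024) prove lower bounds for counting hyperedges with a Boolean oracle, but their bound for the colourful oracle is trivial for graphs. Hiding a perturbation in the null space of the queries is a standard method against deterministic algorithms (Graur et al., 2020; Chakrabarty and Liao, 2023, Appendix C). Our leave-one-out step is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

### 1.3. Notations and Observations

For disjoint $A,A'\subseteq V$, the query $\mathsf{CROSS}(A,A')$ returns the total weight between $A$ and $A'$. It equals $\frac12(\mathsf{CUT}(A)+\mathsf{CUT}(A')-\mathsf{CUT}(A\cup A'))$, so our algorithms use CROSS queries freely. The answer is positive exactly when some edge joins $A$ to $A'$. These queries also give access to the bipartite graph between any two disjoint sets, and to any contraction of its sides.

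We write $d(z)$ for the number of neighbors of $z$. Logarithms are in base 2.

## 2. Subroutines

In this section the hidden graph is bipartite, with rows $X$, columns $Y$, at most $n$ vertices and $m$ edges. The first tool is the only place where the algorithm uses the value of a cut rather than its sign.

**Lemma 3** *(Paraphrasing Bshouty and Mazzawi, 2011, Corollary 4; see Liao and Chakrabarty, 2024, Corollary 2.4 of the arXiv version). For $s\ge2$, a weighted bipartite graph with $N$ vertices and at most $s$ edges can be reconstructed from $O(s\log N/\log s)$ deterministic non-adaptive* CROSS *queries.*

**Lemma 4** *For any integer $B\ge2$, there is a deterministic algorithm* Reconstruct *that learns a non-negatively weighted bipartite graph with $N$ vertices and an unknown number $e$ of edges in $O((B+e)\log N/\log B+B+e)$ queries.*

**Proof** Apply Lemma 3 with $s=B,2B,4B,\ldots$. Check a candidate with at most $s$ edges by querying each of these edges and comparing the sum with the total weight. By non-negativity, equality means that no edge was missed. The costs grow geometrically, and we stop once $s\ge e$ at the latest. ■

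Next we replace degrees by random proxies that are cheap to compare with a threshold. Give every vertex $z$ two independent uniform labels $\zeta_1(z),\zeta_2(z)\in(0,1]$. A *level* is a number $D\in\{1,2,4,\ldots\}$. Put $L_i(D)=\{z:\zeta_i(z)\le1/D\}$ if $D\le n$, and $L_i(D)=\emptyset$ otherwise.

A set of rows, or a set of columns, *passes* $D$ if it has a neighbor in $L_1(D)$ and a neighbor in $L_2(D)$. This can be tested with two queries. Let $\delta(z)$ be the largest level that $\{z\}$ passes, with $\delta(z)=0$ for isolated $z$. So $z$ passes $D$ if and only if $\delta(z)\ge D$. A vertex is *marked* at $D$ if it has a neighbor in $L_1(D)\cup L_2(D)$. Let $\mu(D)$ be the number of such vertices.

**Proposition 5** *For every level $D$, $\mathbf E[\mu(D)]\le4m/D$. For every non-isolated $z$,*
$$\mathbf E[\delta(z)]=O(d(z)),\qquad \mathbf E\left[\frac{d(z)}{\delta(z)}\right]=O(1),\qquad \sum_D\sqrt{\Pr[\delta(z)=D]}=O(1).$$

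**Proof** A vertex of degree $d$ is marked with probability at most $2d/D$, which gives the first claim. The others follow by summing geometric series, once we show
$$\Pr[\delta(z)=D]\le8\min(d/D,\,D/d)^2 .$$
By independence, $\Pr[\delta(z)\ge D]\le(d/D)^2$. If $2D\le n$, then $\Pr[\delta(z)<2D]\le2e^{-d/(2D)}\le8(D/d)^2$. If $2D>n$, then $8(D/d)^2>1$. ■

**Lemma 6** *Fix the labels. Let $U$ be a set of rows or a set of columns, of which $x$ are marked at $D$ and $y$ pass $D$. The latter can be listed with $O(1+x+y\log n)$ expected queries.*

**Proof** Place $U$ in random order at the leaves of a balanced binary tree. Test whether the root passes $D$, and recursively test the children of every node that passes. There are $O(y\log n)$ nodes containing a passing vertex. Any other passing node contains two marked vertices. Two given vertices share a node of depth $t$ with probability at most $2^{-t}$. So the expected number of these other nodes is at most $\sum_t\min(2^t,x^22^{-t})=O(x)$. ■

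Give every vertex one more independent uniform label $\xi(z)\in(0,1]$. For $\tau>0$, define the *pool*
$$P(\tau)=\{z:\xi(z)\le\delta(z)/\tau\}.$$
By Proposition 5, its expected size is $O(m/\tau)$.

**Lemma 7** *The pool $P(\tau)$ can be listed with $O((1+m/\tau)\log n)$ expected queries.*

**Proof** For each level $D\le n$ and each side, apply Lemma 6 to the vertices with $\xi(z)\le D/\tau$. The union of the lists is $P(\tau)$. At each level $\mathbf E[x]\le(D/\tau)(4m/D)=4m/\tau$. The sum of $\mathbf E[y]$ over all levels is at most $\sum_z\mathbf E[2\delta(z)]/\tau=O(m/\tau)$. ■

**Lemma 8** *If $m\ge1$, there is an algorithm* RoughCount *that makes $O(\log n)$ queries and, with probability at least $0.99$, returns a power of two $T$ with $m\le T\le C_0m$. Here $C_0$ is an absolute constant.*

**Proof** Let $\tau_0$ be the smallest power of two that is at least $n^2$. For $p\in\{1,\frac12,\ldots,\frac1{\tau_0}\}$ and levels $D\le n$, consider the statement "some row with $\xi(u)\le p$ has a neighbor in $L_1(D)$". It is monotone in both $p$ and $D$. We can therefore learn its whole truth table in $O(\log n)$ queries, by walking along the boundary between true and false.

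For $\tau=\tau_0,\tau_0/2,\ldots,1$, list the rows of $P(\tau)$, and stop at the first value $\tau^*$ for which there is one. This happens by $\tau=1$. In the procedure of Lemma 7, skip each level at which the statement is false for $p=\min(1,D/\tau)$. At all other levels $x\ge1$, so the expected cost for a given $\tau$ drops to $O((m/\tau)\log n)$.

The pools are nested, so $\Pr[\tau^*\ge Cm]\le\mathbf E|P(Cm)|=O(1/C)$. In the other direction, Cauchy–Schwarz over the non-isolated rows gives
$$m^2\le\Big(\sum_u\delta(u)\Big)\Big(\sum_u d(u)^2/\delta(u)\Big).$$
The second factor has expectation $O(m)$. Hence $\sum_u\delta(u)\ge cm$ with probability $0.999$, for a constant $c>0$. Given such labels, $P(\tau)$ has no row with probability at most $e^{-cm/\tau}$. Thus, for suitable constants $c',C>0$, we have $c'm\le\tau^*\le Cm$ with probability at least $0.995$.

The values $\tau\ge c'm$ cost $O(\log n)$ expected queries in total. By Markov's inequality, aborting after a large constant times $\log n$ queries adds at most $0.005$ to the failure probability. Return $\tau^*$ multiplied by a fixed power of two that is at least $1/c'$. ■

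## 3. Main Algorithm

Let $C_1$ be a large constant, and let $B$ be the smallest power of two with $B^4\ge C_1/\varepsilon^2$. Put
$$K=B^4,\qquad J=\lceil\log n/\log B\rceil+1 .$$
Since $\varepsilon\ge1/n$, we have $J=O(\log n/\log B)$. Our goal is therefore $O(KJ)$ queries.

For now we keep the assumption that the graph is bipartite. We also assume that we are given a power of two $T\ge m$, and we draw fresh labels $\zeta,\xi$.

**Definition 9** *The* class *of a non-isolated row $u$ is the largest $D\in\{1,B,B^2,\ldots\}$ with $D\le\delta(u)$. Let $\theta_D=T/(B^2D)$. An edge $(u,v)$ whose row $u$ has class $D$ is* sparse *if $\delta(v)<\theta_D$, and* dense *otherwise.*

There are at most $J$ classes, so a known edge can be classified in $O(J)$ queries. Let $E_D$ be the set of sparse edges whose row has class $D$. It is empty unless $\theta_D>1$, in which case $\theta_D$ is a level. Let $m_{\rm s}$ and $m_{\rm d}$ be the numbers of sparse and dense edges. They depend on $\zeta$, but always add up to $m$.

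We count the sparse edges first. Identifying every sampled edge would be too expensive, so Algorithm 1 tests whole buckets in place of endpoints. Its inner loop guards against a row borrowing its class from other rows in its bucket.

> **Algorithm 1** CountSparse
>
> For each $D\in\{1,B,B^2,\ldots\}$ with $D\le n$ and $\theta_D>1$, perform $B^3$ independent *trials* as follows.
>
> 1. Sample each row with probability $p=1/\theta_D$ and each column with probability $p'=1/(BD)$.
> 2. On each side, throw the sampled vertices independently into $B^5$ buckets. Give each sampled row $h=\lceil\log J\rceil$ random bits.
> 3. Contract the buckets and run Reconstruct. A *cell* is a row bucket $A$ and a column bucket $A'$ that are joined by an edge.
> 4. For each cell $(A,A')$:
>    - (a) Reject it if $A$ passes $BD$ or $A'$ passes $\theta_D$.
>    - (b) Set $A_0=A$. For $t=0,\ldots,h$: reject the cell if $A_t$ does not pass $D$; otherwise, if $t<h$, split $A_t$ by bit $t+1$ and let $A_{t+1}$ be a part with an edge to $A'$.
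>    - (c) Accept the cell if it was not rejected.
>
> Return $T/K$ times the total number of accepted cells.

**Lemma 10** *Algorithm 1 makes $O(KJ)$ expected queries, and its output $\hat m_{\rm s}$ satisfies $\mathbf E|\hat m_{\rm s}-m_{\rm s}|=O(T/B^2)$.*

**Proof** In a trial, each edge is sampled (that is, both endpoints are) with probability $pp'=B/T$. Let $Z$ be the total, over all $D$ and all trials for $D$, of the number of sampled edges of $E_D$. We show that $(T/K)Z$ is a good estimate, and then that the number of accepted cells is close to $Z$.

*Sampling error.* Fix $\zeta$. Then $\mathbf E[(T/K)Z]=m_{\rm s}$. For $(u,v)\in E_D$ we have $p'<1/\delta(u)$ and $p<1/\delta(v)$. Only edges with a common endpoint are correlated, so one trial contributes variance at most
$$pp'\sum_{(u,v)\in E_D}\big(1+p'd(u)+p\,d(v)\big).$$
Hence $(T/K)Z$ has variance at most $(T/K)\Phi$, where
$$\Phi=\sum_{(u,v)\in E}\left(1+\frac{d(u)}{\delta(u)}+\frac{d(v)}{\delta(v)}\right).$$
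Proposition 5 gives $\mathbf E[\Phi]=O(m)$. So $\mathbf E|(T/K)Z-m_{\rm s}|=O(T/\sqrt K)=O(T/B^2)$.

*Missed edges.* Call a sampled edge $(u,v)\in E_D$ *spoiled* if one of the following holds:

- its cell contains another edge;
- the bucket of $u$ contains another row marked at $BD$;
- the bucket of $v$ contains another column marked at $\theta_D$.

An unspoiled edge is alone in its cell, and that cell survives 4(a). Every $A_t$ then contains $u$, so the cell is accepted.

Given $\zeta$, and given that $(u,v)$ is sampled, the expected number of other sampled edges is at most $p'd(u)+p\,d(v)+B$. So the edge is spoiled with probability at most
$$\frac1{B^5}\left(\frac{d(u)}{\delta(u)}+\frac{d(v)}{\delta(v)}\right)+\min(1,\Gamma_D),\qquad\text{where }\ \Gamma_D=\frac{B+p\,\mu(BD)+p'\mu(\theta_D)}{B^5}.$$
By Proposition 5, $\mathbf E[\Gamma_D]\le9/B^4$. The class of $u$ is not independent of $\Gamma_D$, so we use Cauchy–Schwarz and the last part of Proposition 5:
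$$\sum_D\mathbf E\big[\mathbf 1[u\text{ has class }D]\min(1,\Gamma_D)\big]\le\frac3{B^2}\sum_D\sqrt{\Pr[u\text{ has class }D]}=O(B^{-2}).$$
An edge of $E_D$ is sampled in $K/T$ of the trials for $D$ in expectation. Thus $T/K$ times the expected number of spoiled edges is at most $\mathbf E[\Phi]/B^5+O(m/B^2)=O(m/B^2)$.

*False cells.* Call a cell *false* if it survives 4(a) but contains no edge of $E_D$. Each of its edges $(u,v)$ has $\delta(u)<BD$ and $\delta(v)<\theta_D$, and therefore $\delta(u)<D$. Suppose its set $A_t$ passes $D$. Then $A_t$ contains the row of one of these edges together with a different row marked at $D$. The two rows agree in their bucket and in their first $t$ bits. In one trial, the expected number of such pairs of an edge and a row is at most
$$mpp'\cdot\frac{4mp}{D}\cdot\frac1{B^52^t}\le\frac4{B^22^t}.$$
There are at most $B^3J$ trials, so
$$\mathbf E[\text{number of false cells whose }A_t\text{ passes }D]\le4BJ\,2^{-t}.\tag{1}$$
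Taking $t=h$, at most $4B$ false cells are accepted in expectation. They contribute at most $4T/B^3$ to the expected output.

The number of accepted cells is at least $Z$ minus the number of spoiled edges, and at most $Z$ plus the number of accepted false cells. This proves the error bound.

*Queries.* A trial has at most $B$ cells in expectation, and its contracted graph has $2B^5$ vertices. By Lemma 4, steps 3 and 4(a) and the tests of $A_0$ cost $O(B)$ expected queries per trial, or $O(KJ)$ in all. The cells containing an edge of $E_D$ number at most $\mathbf E[Z]\le K$ in expectation, and each costs $O(h)=O(J)$ more queries. By (1), the remaining work on false cells is $O(BJ)$ in expectation. ■

We turn to the dense edges. All we use about such an edge $(u,v)$ is that
$$\delta(u)\delta(v)\ge D\theta_D=T/B^2.\tag{2}$$

> **Algorithm 2** CountDense
>
> 1. Let $\tau=T/B^3$. List $P(\tau)$, and find $\delta(z)$ for each $z$ in it.
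> 2. Set $\alpha(z)=\max(1,\tau/\delta(z))$ for $z\in P(\tau)$, and $\alpha(z)=0$ otherwise. For $(u,v)\in X\times Y$, set
> $$\omega_1(u,v)=\alpha(u),\qquad\omega_2(u,v)=\alpha(v),\qquad\omega_3(u,v)=\alpha(u)\alpha(v).$$
> 3. For $i=1,2,3$:
>    - (a) Keep each pair $e\in X\times Y$ independently with probability $\rho_i(e)=\min(1,K\omega_i(e)/T)$.
>    - (b) Group the kept pairs into stars centered at pool rows (pool columns if $i=2$). Run Reconstruct on each star, and classify the edges found.
>    - (c) Let $F_i$ be the sum of $\omega_i(e)/\rho_i(e)$ over the dense edges found.
> 4. Return $F_1+F_2-F_3$.

**Lemma 11** *Algorithm 2 makes $O(KJ)$ expected queries, and its output $\hat m_{\rm d}$ satisfies $\mathbf E|\hat m_{\rm d}-m_{\rm d}|=O(T/B^2)$.*

**Proof** Fix $\zeta$. For non-isolated $z$, the variables $\alpha(z)$ are independent, with mean $1$ and variance at most $\tau/\delta(z)$. In particular $\mathbf E[\omega_i(e)]=1$ for every edge $e$. Let $W_i=\sum_{e\text{ dense}}\omega_i(e)$. Then
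$$W_1+W_2-W_3=m_{\rm d}-\sum_{(u,v)\text{ dense}}(1-\alpha(u))(1-\alpha(v)).$$
The terms of the last sum have mean zero. They are pairwise uncorrelated, since of two distinct edges each has an endpoint outside the other. By (2), the variance of the sum is at most
$$\sum_{(u,v)\text{ dense}}\frac{\tau^2}{\delta(u)\delta(v)}\le m\cdot\frac{T^2}{B^6}\cdot\frac{B^2}{T}\le\frac{T^2}{B^4}.$$
Given the pool, $F_i$ has mean $W_i$ and variance at most $(T/K)W_i$. Therefore $\mathbf E[(F_i-W_i)^2]\le T^2/B^4$, and the error bound follows.

Now average over $\zeta$ as well. The pool has expected size $O(B^3)$, and by Lemma 7 step 1 costs $O(B^3\log n)=O(KJ)$ expected queries. For each $i$, the expected number of kept edges is at most $Km/T\le K$. A star with $e$ edges costs $O((B+e)J)$ queries to reconstruct and classify. Summing over the stars gives $O((B\cdot B^3+K)J)=O(KJ)$. ■

It remains to remove the assumptions that the graph is bipartite and that $T$ is given.

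> **Algorithm 3** CountEdges
>
> 1. Assign the vertices independently and uniformly to parts $V_1,\ldots,V_{B^2}$. For each $i$, run Reconstruct between $V_i$ and $\bigcup_{j>i}V_j$. If this finishes within $C_2KJ$ queries, return the number of edges found.
> 2. Otherwise, choose a uniformly random bipartition $V=X\cup Y$ and restrict attention to the edges crossing it.
> 3. Obtain $T$ from RoughCount.
> 4. Draw fresh labels, run Algorithms 1 and 2 with these same labels, and return $2(\hat m_{\rm s}+\hat m_{\rm d})$.

**Theorem 12** *For suitable constants $C_1,C_2$, Algorithm 3, aborted after $O(KJ)=O\big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\big)$ queries, returns a $(1\pm\varepsilon)$-estimate of $m=|E|$ with probability at least $2/3$.*

**Proof** In expectation $m/B^2$ edges lie inside the parts. So step 1 returns a wrong answer with probability at most $1/(\varepsilon B^2)\le C_1^{-1/2}$. Run to completion, it costs $O((B^3+m)J)$ queries. We choose $C_2$ so that it always finishes when $m\le K$.

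Suppose $m>K$, and let $m'$ be the number of edges crossing the bipartition. Edges cross pairwise independently, so $2m'$ has mean $m$ and variance $m$. By Chebyshev's inequality, $|2m'-m|\le\varepsilon m/2$ except with probability $4/C_1$. Given this, $m'\le T\le C_0m'$ with probability at least $0.99$. In that case Lemmas 10 and 11 give
$$\mathbf E|\hat m_{\rm s}+\hat m_{\rm d}-m'|=O(\varepsilon m/\sqrt{C_1}).$$
This error exceeds $\varepsilon m/4$ with probability $O(C_1^{-1/2})$. For large $C_1$, the total failure probability is below $0.1$. Given a correct $T$, step 4 makes $O(KJ)$ expected queries. Aborting it at ten times this bound adds at most $0.1$. ■

## 4. Lower Bound

By Yao's principle, it suffices to fix a deterministic algorithm that makes exactly $q$ queries and to show that it fails on a random input. We may assume that it does so for every sequence of real answers. We identify the $t$-th query $S_t$ with the indicator vector $c_t\in\{0,1\}^{\binom V2}$ of the pairs that it cuts.

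A *ranked graph* is a graph whose edges have distinct ranks in $\{1,\ldots,n^2\}$. We give the edge $e_j$ of rank $j$ the weight
$$w(e_j)=g_jM^{-j},$$
where the $g_j$ are independent and uniform in $[1,2]$, and $M$ is large.

We compare the real execution with an *ideal run*, in which some steps produce an edge called a *pivot*. Step $t$ is as follows.

1. Write $c_t=r_t+\sum_s\lambda_sr_s$, where $s$ ranges over the earlier steps that produced pivots, and the *residual* $r_t$ vanishes on all earlier pivots.
2. If $r_t$ vanishes on every edge, set $z_t=0$. Otherwise the pivot of step $t$ is the edge $e$ of smallest rank with $r_t(e)\ne0$, and $z_t=r_t(e)w(e)$.
3. Give the algorithm the answer $z_t+\sum_s\lambda_sz_s$.

The decomposition in item 1 exists and is unique, because the vectors $r_s$ restricted to the pivots form a triangular matrix with non-zero diagonal. The pivots are distinct. Note that $r_t$ depends on the input only through the outcomes of the earlier steps: whether each had a pivot, and if so its pair and weight.

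**Lemma 13** *If $M$ is large enough in terms of $n$ and $q$, then for every ranked graph the transcripts of the real and ideal runs are within total variation distance $0.01$.*

**Proof** Fix the ranked graph and a sequence $\sigma$ of $q$ queries. These determine the residuals and pivots, regardless of the weights. Define a linear map $g\mapsto g'=\Lambda_\sigma g$ as follows. If $e_j$ is the pivot of step $t$, put
$$g'_j=g_j+\sum_{i>j}\frac{r_t(e_i)}{r_t(e_j)}M^{j-i}g_i,$$
where the sum is over the ranks of edges. Otherwise put $g'_j=g_j$. For each $t$, the inner product $r_t\cdot w$ under $g$ equals $z_t$ under $g'$. So the real answers to $\sigma$ under $g$ are the ideal answers to $\sigma$ under $g'$.

The map $\Lambda_\sigma$ is unit triangular, so it preserves volume. It tends to the identity as $M\to\infty$, and there are finitely many ranked graphs and sequences $\sigma$. We may thus choose $M$ so that every $\Lambda_\sigma^{-1}$ moves each coordinate of each point of the cube $[1,2]^E$ by at most $\eta=1/(200n^2)$.

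Let $\mathcal E$ be a set of transcripts. Let $\Omega_\sigma$ be the set of $g'\in[1+\eta,2-\eta]^E$ whose ideal run asks $\sigma$ and has its transcript in $\mathcal E$. Then $\Lambda_\sigma^{-1}\Omega_\sigma$ lies in $[1,2]^E$ and has the same volume. On it, the real run asks $\sigma$ and has its transcript in $\mathcal E$. In particular, these sets are disjoint for different $\sigma$. Summing over $\sigma$ gives $\Pr_{\rm real}[\mathcal E]\ge\Pr_{\rm ideal}[\mathcal E]-2\eta n^2$. ■

The next lemma is the source of the factor $\log n/\log(1/\varepsilon)$. A union bound would give $(\ell+1)2^\ell\beta$ on its right-hand side.

**Lemma 14** *Let $X',Y'$ be finite sets of size at least $2^\ell$. Assign a vector $\phi(u)\in\mathbb R^d$ to each $u\in X'$ and a subspace $W_v\subseteq\mathbb R^d$ to each $v\in Y'$. Call $(u,v)$* bad *if $\phi(u)\notin W_v$, and let $\beta$ be the fraction of pairs that are bad. Let $h_a$ be the probability that $A\times A'$ contains a bad pair, for independent uniformly random $A\subseteq X'$ and $A'\subseteq Y'$ of sizes $2^a$ and $2^{\ell-a}$. Then for every integer $\lambda\ge0$,*
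$$\sum_{a=0}^{\ell}h_a\le4\left((\lambda+3)2^\ell\beta+2^{1-\lambda}d\right).$$

**Proof** Give the elements of $X'$ and $Y'$ independent uniform labels $\xi\in[0,1]$. Put $p_a=2^a/|X'|$ and $p'_a=2^{\ell-a}/|Y'|$. Let $\mathcal H_a$ be the event that some bad pair has $\xi(u)\le p_a$ and $\xi(v)\le p'_a$. A binomial variable with integer mean is at least its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Conditioned on their sizes, the two sampled sets are uniform. Hence $h_a\le4\Pr[\mathcal H_a]$.

For $u\in X'$, let $\tau_u$ be the least $t\in[0,1]$ such that
$$\phi(u)\in\operatorname{span}\{\phi(u'):u'\ne u,\ \xi(u')\le t\},$$
with $\tau_u=1$ if there is none. Call $u$ *basic* if $\xi(u)<\tau_u$. Almost surely, this says that $\phi(u)$ is not spanned by the vectors of smaller label. So at most $d$ elements are basic. Since $\tau_u$ is independent of $\xi(u)$,
$$\sum_u\mathbf E[\tau_u]\le d.\tag{3}$$

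If $(u,v)$ is bad, then $\phi(u)$ is a combination of basic vectors of label at most $\xi(u)$, and one of these lies outside $W_v$. So whenever $\mathcal H_a$ occurs, it has a witness $(u,v)$ with $u$ basic. We distinguish two kinds of such witnesses.

*Witnesses with $p_a<2^{-\lambda}\tau_u$.* Such a witness needs an element with $\xi(u)\le p_a<2^{-\lambda}\tau_u$. Summed over $a$, the probability of this is at most
$$\sum_u\mathbf E\Big[\sum_{a:\,p_a<2^{-\lambda}\tau_u}p_a\Big]\le2^{1-\lambda}\sum_u\mathbf E[\tau_u]\le2^{1-\lambda}d,$$
by (3).

*Witnesses with $p_a\ge2^{-\lambda}\tau_u$.* Fix a bad pair $(u,v)$ and condition on $\tau_u$. The pair is a witness for $\mathcal H_a$ with $u$ basic with probability
$$\min(p_a,\tau_u)\,p'_a=\frac{2^\ell}{|X'||Y'|}\min(1,\tau_u/p_a).$$
At most $\lambda+1$ values of $a$ have $2^{-\lambda}\tau_u\le p_a\le\tau_u$. Over those with $p_a>\tau_u$, the ratios $\tau_u/p_a$ sum to at most $2$. Summing over the bad pairs gives at most $(\lambda+3)2^\ell\beta$. ■

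**The hard instance.** Fix disjoint sets $X,Y$ of $\lfloor n/2\rfloor$ vertices each, and positive integers $s,k,\ell$ with $s+1+k2^\ell\le\lfloor n/2\rfloor$.

1. Choose $a_1,\ldots,a_k\in\{0,\ldots,\ell\}$ independently and uniformly.
2. Place in $X\times Y$, uniformly at random and on disjoint vertices, a matching with $s+1$ edges and $k$ *blocks* $X_j\times Y_j$ with $|X_j|=2^{a_j}$ and $|Y_j|=2^{\ell-a_j}$.
3. Give the matching edges ranks $1,\ldots,s+1$. Give the pairs in the blocks the following ranks, block by block. Draw $g_i$ for every rank $i$.
4. Delete a uniformly random matching edge $f$. The other $s$ edges form the *mask*.
5. Choose $x\in\{0,1\}^k$ uniformly. The graph consists of the mask and all pairs in the blocks with $x_j=1$.

The number of edges is $m=s+2^\ell\sum_jx_j$.

In the ideal run, a pair is *exposed* at step $t$ if $r_t$ vanishes on the mask but not on that pair. A block is exposed if one of its pairs is.

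**Proposition 15** *Fix all random choices. Changing $x_j$ for any blocks that are not exposed in the first $t$ steps changes neither those steps nor $r_{t+1}$.*

**Proof** Use induction on the steps. If the residual is non-zero on the mask, then the pivot is a mask edge and does not depend on $x$. Otherwise the residual vanishes on all changed blocks, and the outcome is again the same. ■

**Lemma 16** *For every $j$ and every integer $\lambda\ge0$, block $j$ is exposed with probability at most*
$$\frac4{\ell+1}\left(\frac{(\lambda+3)2^\ell q}{s}+2^{1-\lambda}(q+1)\right).$$

**Proof** By Proposition 15, whether block $j$ is ever exposed does not depend on $x_j$. So assume $x_j=0$. Condition on the ranked weighted graph and on the positions of all other blocks. This fixes the ideal run. Let $X',Y'$ be the vertices of $X,Y$ used by neither the mask nor the other blocks. Let $\beta$ be the fraction of pairs in $X'\times Y'$ that are ever exposed.

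Under this conditioning, $a_j$ is uniform, and $X_j,Y_j$ are independent uniform subsets of $X',Y'$ of the corresponding sizes. Also, the deleted edge $f$ is uniform in $X'\times Y'$. Therefore $\mathbf E[\beta]=\Pr[f\text{ is exposed}]$.

We claim that if $f$ is exposed, then $f$ is a pivot in the ideal run on the graph with $f$ restored. Suppose it is not. Deleting an edge that is never a pivot does not affect an ideal run, so the two runs coincide. But at the step that exposes $f$, it is the edge of smallest rank on which the residual is non-zero. It is then a pivot, a contradiction.

The restored run has at most $q$ pivots, and it does not depend on which matching edge was chosen as $f$. Thus $\mathbf E[\beta]\le q/(s+1)$.

Finally, put $\phi(u)=(1,\mathbf 1[u\in S_1],\ldots,\mathbf 1[u\in S_q])\in\mathbb R^{q+1}$. For fixed $v$,
$$c_t(u,v)=\mathbf 1[v\in S_t]+\big(1-2\cdot\mathbf 1[v\in S_t]\big)\mathbf 1[u\in S_t]\tag{4}$$
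is a linear function of $\phi(u)$. So is every $r_t(u,v)$, being a linear combination of these. Hence there is a subspace $W_v$ such that $(u,v)$ is exposed exactly when $\phi(u)\notin W_v$. Apply Lemma 14 with $d=q+1$, divide by $\ell+1$, and take expectations. ■

**Theorem 17** *For large $n$ and $1/n\le\varepsilon\le1/2$, any algorithm that returns a $(1\pm\varepsilon)$-estimate of $|E|$ with probability at least $2/3$ makes $\Omega\big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\big)$* CUT *queries.*

**Proof** Let $q$ be a sufficiently small constant times the claimed bound. By Lemma 13, it is enough to show that the ideal run is correct with probability at most $0.6$. Put $\ell=\lfloor\frac12\log n\rfloor$.

*Case $n^{-1/8}\le\varepsilon\le10^{-3}$.* Take $k=\lfloor10^{-4}\varepsilon^{-2}\rfloor\ge100$ and $s=k2^\ell\le n^{3/4}$. Apply Lemma 16 with $\lambda=\lceil\log k\rceil$. Each block is exposed with probability $O(q\log k/(k\ell))$, which is at most $1/20$ by the choice of $q$. So with probability at least $0.9$, the set $U$ of unexposed blocks has size at least $k/2$.

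Condition on all choices other than $x$, on such a set $U$, and on the bits of $x$ outside $U$. By Proposition 15, the output is fixed and the bits in $U$ remain independent and uniform. Since $m\le2k2^\ell$, a fixed output is correct for at most $4\varepsilon k+1$ values of $\sum_jx_j$. Each value has probability at most $1/\sqrt{|U|}$. So the success probability is at most
$$0.1+(4\varepsilon k+1)\sqrt{2/k}<0.6.\tag{5}$$

*Case $\varepsilon>10^{-3}$.* Take $k=1$, $s=2^{\ell-2}$ and $\lambda=0$. The block is exposed with probability $O(q/\ell)\le1/20$. If it is not exposed, then $m$ is equally likely to be $s$ or $5s$, and no output is correct for both. The success probability is at most $0.55$.

*Case $\varepsilon<n^{-1/8}$.* Here the claimed bound is $\Theta(\varepsilon^{-2})$, and no mask is needed. Fix $k=\lfloor10^{-4}\varepsilon^{-2}\rfloor\le\binom n2$ pairs, rank them, and make each an edge independently with probability $1/2$.

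Step $t$ of the ideal run can be carried out by inspecting those of the $k$ pairs on which $r_t$ is non-zero, in order of rank, until an edge is found. This inspects at most two new pairs in expectation. So if $q\le k/40$, then with probability at least $0.9$ at least half of the pairs are never inspected. Given the run, these pairs remain independent and uniform, and (5) applies again. ■

Theorems 12 and 17 together prove Theorem 1. The proof of Theorem 2 is in Appendix A.

## 5. Concluding Thoughts

We determined the CUT query complexity of estimating the number of edges of a weighted graph, up to a constant factor at every accuracy. For constant accuracy it is $\Theta(\log n)$, against $O(\log\log n)$ for one degree and $O(1)$ without weights.

The dependence on the range of the weights remains open. For weights in $[1,n]$, Theorems 1 and 2 leave a gap of $\log\log n$ at constant accuracy. For weights in $[1,W]$ with $W$ much smaller than $n$, we do not know the right bound. One may also ask about adaptivity: our algorithm is sequential in several places, and it would be interesting to know how many rounds the optimal query bound requires.

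## Appendix A. Proof of Theorem 2

**Proof** Let $b=\lceil\log n\rceil$, $L=\lfloor\log n/(8\log b)\rfloor$ and $q=\lfloor L/10\rfloor$. Then $b^L\le n^{1/8}$ and $q=\Theta(\log n/\log\log n)$. Number the rows and the columns, write $[t]=\{1,\ldots,t\}$, and define the edge sets
$$H=\bigcup_{i=0}^L[b^i]\times[b^{L-i}],\qquad H_i=H\cup\big([b^{i+1}]\times[b^{L-i}]\big)\quad(0\le i\le L).$$
We have $|H|\le(L+1)b^L$ and $|H_i|\ge b^{L+1}>3|H|$ for large $n$. So no output is correct for both $H$ and $H_i$.

Give the edges of $H$ independent uniform weights in $[1,n]$, and any other edges weight $1$. The input is $H$ with probability $1/2$, and otherwise $H_i$ for a uniformly random $i$. Fix a deterministic algorithm that makes $q$ queries.

For a query sequence $\sigma$, define $\phi(u)\in\mathbb R^{q+1}$ as in Lemma 16. Call $i$ *quiet* for $\sigma$ if $\phi([b^i])$ and $\phi([b^{i+1}])$ have the same span. These spans are nested and non-zero, so at most $q$ indices are not quiet.

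Write $c(e)=(c_1(e),\ldots,c_q(e))$. If $i$ is quiet, then (4) shows that $c(e)$ lies in the span of $\{c(e'):e'\in H\}$ for every $e\in H_i$. So there is a vector $y=y_{\sigma,i}\in\mathbb R^H$ with
$$\sum_{e\in H}y_e\,c(e)=\sum_{e\in H_i\setminus H}c(e).$$
The entries on the right are at most $b^{L+1}$. Choose $y$ supported on a basis and apply Cramer's rule to a non-singular $0/1$ submatrix. This gives
$$\|y\|_\infty\le\Delta:=q!\,b^{L+1}\le b^{q+L+1}.$$

Let $w$ be a weighting of $H$ on which the algorithm asks $\sigma$, and let $i$ be quiet for $\sigma$. Then $H_i$, with weights $w-y_{\sigma,i}$ on $H$, produces the same transcript. These weights lie in $[1,n]$ whenever $w\in[1+\Delta,n-\Delta]^H$. That fails with probability at most $2\Delta|H|/(n-1)=o(1)$.

For fixed $i$, the map $w\mapsto w-y_{\sigma,i}$ is a translation on the set of weightings that lead to $\sigma$. The images for different $\sigma$ are disjoint, since the algorithm asks $\sigma$ on the image as well. So the map preserves volume.

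Let $\pi$ be the success probability on $H$. Averaging over $i$, the algorithm run on $H_i$ gives an output that is correct for $H$ with probability at least $\pi-q/(L+1)-o(1)$. Its overall success probability is therefore at most
$$\tfrac12\pi+\tfrac12\big(1-\pi+0.1+o(1)\big)<\tfrac23 .$$
Yao's principle completes the proof. ■
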